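# Linear or Quadratic? The Sample Complexity of Denoising Networks in High-Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei and Wu showed that residual networks with about $d^2$ weights approximate the diffusion scores of several $d$-dimensional graphical models, and that about $d^2$ samples suffice to train them. Each sample contains $d$ numbers, so we ask whether $d$ samples would do.

For high-temperature Ising models they do, and this is optimal. In general they do not. We construct latent variable Ising models whose scores are computed, up to negligible error, by five-layer residual networks with polylogarithmic operator norms. Given $d^{2-\varepsilon}$ samples from such a model, no algorithm that returns a network of constant depth, near-linear width and moderate norm does better than it could with no data. This lower bound is unconditional. Its proof stores a locally decodable code in the weights of a network, and it also shows that the quadratic dependence on width in spectral-norm generalization bounds is essentially necessary.

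## 1 Introduction

Diffusion models such as DDPM [HJA20] learn a distribution $\mu$ on $\mathbb R^d$ from $n$ independent samples in two steps.

- **Step 1.** At each noise level, fit a neural network that recovers a sample from a noisy copy of it. This is equivalent to estimating the score function.
- **Step 2.** Use the fitted networks as the drift of a discretized reverse diffusion.

Up to a discretization term, the error of Step 2 is controlled by the error of Step 1 [BDDD24]. Mei and Wu [MW23] analyzed Step 1 for graphical models. They unrolled variational inference into a residual network (ResNet) of width $O(d)$, and then counted its $O(d^2)$ weights. This gives a per-coordinate error of

$$\text{approximation error}\;+\;\widetilde O\big(\sqrt{d^2/n}\big).$$

**Is a sample one observation, or $d$ of them?** The bound above asks for one sample per weight. But the regression in Step 1 has $d$ outputs, so $n$ samples impose $nd$ equations, and counting equations suggests that $n\approx d$ is enough. The unrolled networks also have small operator norms, which should limit how much they can memorize. We ask which count is correct. The answer depends on the data distribution, even among distributions whose scores the same network class approximates well.

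**Our contributions.** We work with ResNets of constant depth, near-linear width and small operator norms.

- **High temperature needs $d$ samples** (Section 3). For Ising models whose coupling matrix has spectral width below one, the statistical error of empirical risk minimization is $\widetilde O(d/n)$. No estimator improves on $d/n$, and the guarantee fails at every spectral width above one.
- **Low temperature can need $d^2$ samples** (Section 4). This is our main result. For some latent variable Ising models the score is realized by a ResNet, yet every algorithm that returns a ResNet needs $d^{2-\varepsilon}$ samples. So the exponent in [MW23] cannot be lowered under an approximation hypothesis alone, whatever the training procedure.
- **The gap comes from returning a single network** (Section 4.2). A mixture of samplers has statistical error $\widetilde O(d/n)$ for every distribution on the hypercube.

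## 2 Preliminaries: denoising with ResNets

Throughout, $\mu$ is a distribution on $\{\pm1\}^d$. For $t>0$, set $\lambda=\lambda_t=e^{-t}$, $\sigma^2=\sigma_t^2=1-e^{-2t}$, and

$$z=\lambda x+\sigma g,\qquad (x,g)\sim\mu\otimes\mathcal N(0,I_d).$$

We write $\mu_t$ for the law of $z$ and $m_t(z)=\mathbb E[x\mid z]$ for the denoiser. The score is $s_t(z)=(\lambda m_t(z)-z)/\sigma^2$. The error of a map $F:\mathbb R^d\to\mathbb R^d$ is

$$\mathcal E_t(F)=\frac1d\,\mathbb E\|F(z)-m_t(z)\|^2=\frac1d\,\mathbb E\|F(z)-x\|^2-\frac1d\,\mathbb E\|m_t(z)-x\|^2.\tag{1}$$

The score estimate $(\lambda F(z)-z)/\sigma^2$ then has per-coordinate error $\lambda^2\sigma^{-4}\mathcal E_t(F)$.

**The ResNet class.** Define

$$u^{(0)}=W_{\rm in}[z;\sqrt d],\qquad u^{(\ell)}=u^{(\ell-1)}+W_1^{(\ell)}\,\mathrm{ReLU}(W_2^{(\ell)}u^{(\ell-1)}),\qquad \mathrm{ResN}(z)=W_{\rm out}u^{(L)}.$$

For $L\ge1$, $M\ge d+1$ and $B\ge2$, consider the networks whose embedding dimension and hidden width are at most $M$ and whose weight matrices all have operator norm at most $B$. The class $\mathcal F(L,M,B)$ consists of these networks followed by projection onto the ball of radius $\sqrt d$. Put

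$$P=(2L+2)M^2,\qquad \Lambda=B^2(1+B^2)^L.$$

There are at most $P$ weights. The output and all preactivations are $\Lambda$-Lipschitz in $z$, and $\|\mathrm{ResN}(z)\|\le\Lambda(\|z\|+\sqrt d)$.

This is the class of [MW23] with two changes of normalization. First, the network outputs the denoiser in place of the score. For fixed $t$, this costs $d$ extra coordinates and a constant factor in $B$. Second, the constant input is $\sqrt d$ in place of $1$. This rescales the bias column, which is the only source of the term $\sqrt d$ in their condition on $B$. In our normalization, their Ising construction has $B$ independent of $d$.

**Empirical risk minimization.** Given independent copies $(x^{(i)},z^{(i)})_{i\le n}$ of $(x,z)$, the objective in Step 1 is, up to a constant factor,

$$\widehat R(F)=\frac1{nd}\sum_{i=1}^n\|x^{(i)}-F(z^{(i)})\|^2.$$

## 3 Diffusion models for Ising models

The Ising model with coupling matrix $A$ is $\mu(x)\propto\exp\{\langle x,Ax\rangle/2\}$. Our upper bound uses only the following property, studied in [ES22] under the name semi-log-concavity.

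**Assumption 1** (Bounded covariance in every external field). There is $K\ge1$ such that, for all $h\in\mathbb R^d$, the measure $\mu^h(x)\propto e^{\langle h,x\rangle}\mu(x)$ has covariance at most $KI_d$.

**Theorem 1.** *Let Assumption 1 hold, and set $\Gamma=e^{K\lambda^2/\sigma^2}(\Lambda+K\lambda/\sigma^2)^2+K$. With probability at least $1-\eta$, all $F,\widehat F\in\mathcal F(L,M,B)$ with $\widehat R(\widehat F)\le\widehat R(F)$ satisfy*

$$\mathcal E_t(\widehat F)\le3\,\mathcal E_t(F)+C\,\Gamma\,\frac{PL\log\big(B(2+n/d)\big)+\log(1/\eta)}{nd},$$

*where $C$ is a numerical constant.*

The number of weights is now divided by $nd$. When $M=O(d)$ and the other parameters are fixed, the last term is of order $(d/n)\log(2+n/d)$. The results of this section are proved in Appendix B.

### 3.1 Verifying the assumption in examples

**Models of small spectral width.** The next fact is known and goes back to [BB19]. We include its short proof.

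**Lemma 1.** *If $\lambda_{\max}(A)-\lambda_{\min}(A)\le\beta<1$, then the Ising model and each of its marginals satisfy Assumption 1 with $K=1/(1-\beta)$.*

This covers the Ising and latent variable Ising examples with $\|A\|_{\rm op}<1/2$ in [MW23].

**The Sherrington–Kirkpatrick model.** Let $A=\beta J$, where $J\sim\mathrm{GOE}(d)$ and $0<\beta<1/4$. The spectral width tends to $4\beta<1$. By [MW23, Lemma 2 and the proof of Theorem 1], for all $t,\varepsilon>0$ there are $L$, $M/d$ and $B$ independent of $d$ such that $\min_F\mathcal E_t(F)\le\varepsilon/6$ with probability tending to one. Theorem 1 with $\eta=1/d$ gives the following.

**Corollary 1.** *For this model and class, there is $C=C(\beta,t,\varepsilon)$ such that, if $n\ge Cd$, every empirical risk minimizer has $\mathcal E_t\le\varepsilon$ with probability tending to one.*

The linear rate is optimal, even for estimators that are not networks.

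**Theorem 2.** *Fix $0<\beta<1/4$ and $t>0$. There is $c>0$ such that, for all large $d$ and all $n$, every estimator $\widehat F$ computed from $n$ samples of the Sherrington–Kirkpatrick model satisfies*

$$\mathbb E\,\mathcal E_t(\widehat F)\ge c\,\frac{d}{n+d}.$$

*The expectation is over $J$ and the samples.*

### 3.2 The temperature condition is sharp

**Theorem 3.** *Fix $\beta>1$, $t>0$ and $\varepsilon\in(0,1)$. There are $C=C(\varepsilon)$, Ising models of spectral width $\beta$, and networks $F\in\mathcal F(5,d\log^Cd,\log^Cd)$ with $\mathcal E_t(F)\to0$, for which the following holds. If $n\le d^{2-\varepsilon}$, then with probability tending to one the same class contains a network $\widehat F$ that agrees with $F$ on all training inputs and has*

$$\mathcal E_t(\widehat F)\ge4\lambda^2-o(1).$$

At any fixed spectral width below one, Theorem 1 rules out such an $\widehat F$ once $n\ge d\cdot\mathrm{polylog}\,d$. So the number of samples needed for a small training loss to certify a small error jumps from about $d$ to about $d^2$ at width one.

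The models in Theorem 3 consist of $O(\log d)$ independent Curie–Weiss blocks. A well-chosen training procedure could avoid the bad network in this example. The next section removes that possibility.

## 4 Diffusion models for latent variable Ising models

A latent variable Ising model is the marginal law of $d$ visible spins in an Ising model with additional hidden spins. In this section we allow external fields.

Let $\mathrm{mmse}_t>0$ be the least mean squared error for estimating a uniform sign $\xi$ from $\lambda\xi+\sigma\,\mathcal N(0,1)$. The denoiser $F_0(z)=\tanh(\lambda z/\sigma^2)$ uses no data, and $\mathbb E\|F_0(z)-x\|^2/d=\mathrm{mmse}_t$ for every $\mu$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and, for all large $d$, a finite family $(\mu_y)$ of latent variable Ising models with $d$ visible and at most $Cd$ hidden spins, with the following properties. Fix any $t>0$ and let $d\to\infty$.*

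*(a) For each $\mu_y$, some $F\in\mathcal F(5,d\log^Cd,\log^Cd)$ has $\mathcal E_t(F)\le e^{-\sqrt d}$.*

*(b) For every $L$ there is $c=c(L,\varepsilon)>0$ such that every randomized algorithm that receives $n\le d^{2-\varepsilon}$ samples of $\mu_y$ and returns some $\widehat F\in\mathcal F(L,d^{1+c},d^c)$ satisfies, for uniformly random $y$,*

$$\mathbb E\,\mathcal E_t(\widehat F)\ge\mathrm{mmse}_t-o(1).$$

The algorithm may know the family and use unlimited computation. Its network may be deeper than the one in (a), with polynomially larger width and norms. Conversely, the parameter counting of [MW23] shows that empirical risk minimization over the class in (a) reaches error $o(1)$ from $d^2\cdot\mathrm{polylog}\,d$ samples. The exponent two is therefore exact.

### 4.1 Proof outline of Theorem 4

The full proof is in Appendix C. It rests on one thing that networks of small norm can do and one thing that they cannot.

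Call a map $u\mapsto W_1\mathrm{ReLU}(W_2[u;\sqrt d])$ a *tame layer* if its operator norms are at most $\mathrm{polylog}\,d$ and its dimensions are at most $d\cdot\mathrm{polylog}\,d$. The exponents of the logarithms may depend on the parameter $\zeta$ below.

**Lemma 2** (Table lookup). *Fix $\zeta\in(0,1/4)$, let $d$ be large, and let $1\le s\le\sqrt d$ be an integer. There is an integer $r$ with $d^{2-2\zeta}/s\le2^r\le d^2/s$ such that, for every table $y:\{\pm1\}^r\to\{\pm1\}^s$, some composition of three tame layers maps*

$$\sqrt d\,a\;\longmapsto\;\sqrt{d/s}\;y(a)\qquad\text{for all }a\in\{\pm1\}^r.$$

The difficulty is that the output must have norm $\sqrt d$. A matrix of bounded norm can retrieve a stored row of $d$ bits. But one bit carries only a $1/\sqrt d$ fraction of that row's norm, so selecting and amplifying it would cost a factor $\sqrt d$.

We store each row as a Reed–Muller codeword. Every bit can then be decoded from a few symbols near *any* position of the codeword. The network runs all these local decoders in parallel, so that the whole codeword votes for the requested bit.

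Take $s=1$ and omit the first layer, which only converts the address into a pair of coordinate vectors. By homogeneity of ReLU, we obtain a statement about ordinary networks.

**Corollary 2.** *For every $\varepsilon>0$ and all large $h$, there are at least $h^{2-\varepsilon}$ unit vectors that are shattered with margin one by bias-free ReLU networks with two hidden layers, input dimension and widths at most $h$, and spectral norms at most $(\log h)^{C(\varepsilon)}$.*

The second lemma says that these networks cannot exploit structure that is invisible to small sets of coordinates.

**Lemma 3** (Bounded independence). *For all $L$ and $\zeta\in(0,1)$ there is $c>0$ such that the following holds for every fixed $t$. Suppose the coordinates of $x$ in a set $I$ are $k$-wise independent uniform signs, with $k\ge d^\zeta$, and the other coordinates are deterministic. Then*

$$\mathbb E\|F(z)-x\|^2\ge|I|\,\mathrm{mmse}_t-o(d),$$

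*uniformly over such $x$ and over $F\in\mathcal F(L,d^{1+c},d^c)$.*

A sample from our hard distribution displays a random address $a$, followed by a $k$-wise independent string generated from the short seed $y(a)$. A network that knows the table reads the address and regenerates the string. A learner with $d^{2-\varepsilon}$ samples has seen only a vanishing fraction of the addresses, and at all other addresses Lemma 3 applies.

### 4.2 Mixtures of networks

Consider the DDPM sampler of [MW23] with its two-phase grid $(t_k)_{k\le N}$, step parameter $\kappa$, horizon $T$ and stopping gap $\delta$. Let $q_{\mathbf F}$ be its output density when it uses the denoisers $\mathbf F=(F_k)_{k<N}$. The bound of [BDDD24], in the form given in [MW23, Appendix A], is

$$\frac1d\,\mathrm{KL}(\mu_\delta\|q_{\mathbf F})\lesssim\delta^{-1}\max_k\mathcal E_{T-t_k}(F_k)+\varepsilon_{\rm disc}^2,\qquad\varepsilon_{\rm disc}^2=\kappa^2N+\kappa T+e^{-2T}.\tag{2}$$

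Combining it with the classical progressive mixture rule [YB99] gives the following.

**Proposition 5.** *There is a rule that maps $n$ samples to a distribution $\Pi$ on $\mathcal F(L,M,B)^N$ such that, for every $\mu$, the mixture $\widehat\mu=\int q_{\mathbf F}\,\Pi(d\mathbf F)$ satisfies*

$$\frac1d\,\mathbb E\,\mathrm{KL}(\mu_\delta\|\widehat\mu)\lesssim\delta^{-1}\max_k\min_F\mathcal E_{T-t_k}(F)+\varepsilon_{\rm disc}^2+\frac{NPL\log(2Bn/\delta)}{nd}.$$

One samples from $\widehat\mu$ by drawing new weights from $\Pi$ for each output. By de Bruijn's identity, the right-hand side also bounds the time-integrated per-coordinate error of the scores of the noised versions of $\widehat\mu$. Thus, on a fixed grid, $d\cdot\mathrm{polylog}\,d$ samples contain enough information whenever the scores are approximated by the class in Theorem 4(a). Part (b) shows that this information cannot always be turned into a single network of the same kind.

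## 5 Other related work

**Sample complexity of score estimation.** Bounds for general network classes were obtained in [GPPX24]. Nearly dimension-free bounds in terms of the log-cardinality of the class were obtained in [KNS25], under smoothness and a hypercontractivity assumption on the errors. Theorem 1 needs no hypercontractivity and is informative with far fewer samples than weights. Its mechanism is due to Bubeck and Sellke [BS21], who showed that isoperimetry gains a factor $d$ for Lipschitz classes. Our proof is a localized, vector-valued version of their argument. For estimators designed specifically for Ising couplings, see [DDDK21].

**Hardness of score estimation.** Computational obstructions are studied in [Son24, MV25]. Theorem 4 makes no complexity assumption, and the score it concerns is itself a small network. The separation is closer in spirit to those between proper and improper learning in multiclass classification [DS14].

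**Norm-based generalization bounds.** When only spectral norms are controlled, the bounds of [BFT17, NBS18] give sample complexity $\widetilde O(h^2)$ at width $h$ and constant depth, times a polynomial in the norms. The lower bounds we know of are linear in $h$ [GRS18, VSS22], which is the correct order for one hidden layer. Corollary 2 shows that with two hidden layers there is no uniform convergence bound of the form $h^{2-\varepsilon}\cdot\mathrm{poly}(\text{norms})$.

**Codes and pseudorandomness.** Local decoding of Reed–Muller codes along lines is classical [Yek12]. So is the generation of $k$-wise independent strings from sparse expanding graphs [Sie04]. Lemma 3 uses the Fourier mollification method of [DKN10]. Ren, Wang and Lee [RWL26] approximate constant-depth, spectrally bounded networks by polynomials of polylogarithmic degree. We need an approximation that remains valid under every $k$-wise independent input law.

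## 6 Discussions

**Limitations.** The factor $\Gamma$ in Theorem 1 is exponential in the depth and in the signal-to-noise ratio, so the improvement over [MW23] is in the dependence on $d$ and $n$. The models in Theorem 4 are designed for the purpose and have large couplings. That theorem allows the learner norms up to a small power of $d$, and we do not prove it for arbitrary polynomial norms.

**Future directions.** We do not know whether Theorem 4 holds without hidden spins. We also do not know the worst-case exponent when the norms are constant. By our method, a polynomial improvement on the linear lower bound in that case would require constant-query locally decodable codes of polynomial length.

## A Technical preliminaries

### A.1 Covering the ResNet class

**Lemma 4.** *For $\rho\in(0,1]$ there is $\mathcal C\subset\mathcal F(L,M,B)$ with $\log|\mathcal C|\le CPL\log(2B/\rho)$ such that every $F$ in the class has some $F'\in\mathcal C$ with*

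$$\|F(z)-F'(z)\|\le\rho(\|z\|+\sqrt d)\quad\text{for all }z.$$

*In particular, $|\mathcal E_t(F)-\mathcal E_t(F')|\le8\rho$ for all $t$.*

*Proof.* Pad the weight matrices with zeros to a common size. Changing one matrix by $\rho'$ in operator norm changes the output by at most $\Lambda\rho'(\|z\|+\sqrt d)$. Take $\rho'=\rho/((2L+2)\Lambda)$. The weights range over a norm ball of radius $B$ in dimension at most $P$, which has a $\rho'$-net of size at most $(3B/\rho')^P$. The last claim holds because $F$, $F'$ and $m_t$ have norm at most $\sqrt d$, and $\mathbb E\|z\|\le\sqrt d$. ∎

### A.2 Concentration of the noisy data

The next lemma uses the heat flow map of [KM12, MS23].

**Lemma 5.** *Under Assumption 1, $m_t$ is $K\lambda/\sigma^2$-Lipschitz. Moreover, for every $n$, every $1$-Lipschitz function is sub-Gaussian under $\mu_t^{\otimes n}$ with variance proxy $e^{K\lambda^2/\sigma^2}$.*

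*Proof.* The law of $x$ given $z$ is $\mu^h$ with $h=\lambda z/\sigma^2$. Hence $\nabla m_t=\lambda\sigma^{-2}\mathrm{Cov}(x\mid z)$, which gives the first claim.

By the Fokker–Planck equation, the flow $\dot Z_\tau=-Z_\tau-s_\tau(Z_\tau)$ has marginals $\mu_\tau$. Run it backward from $T$ to $t$, and call the resulting map $\Phi_T$. The backward velocity has Jacobian $I+\nabla s_\tau\preceq K\lambda_\tau^2\sigma_\tau^{-4}I$. Since $\int_t^\infty\lambda_\tau^2\sigma_\tau^{-4}\,d\tau=\lambda_t^2/(2\sigma_t^2)$, Gronwall's inequality shows that $\Phi_T$ is $e^{K\lambda^2/(2\sigma^2)}$-Lipschitz.

The claimed sub-Gaussian bound therefore holds for the $n$-fold product of the image of $\mathcal N(0,I_d)$ under $\Phi_T$. As $T\to\infty$, this image converges to $\mu_t$ in $W_2$, because $W_2(\mu_T,\mathcal N(0,I_d))\to0$. Fatou's lemma transfers the bound on the moment generating function. ∎

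### A.3 Computing with tame layers

A tame layer can pass its input along, since $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. It can also absorb linear maps of polylogarithmic norm on either side. A composition of a constant number $L$ of tame layers is a ResNet of depth $L$ with $M/d$ and $B$ polylogarithmic: keep one coordinate equal to $\sqrt d$, and write the output of each layer into a new block of coordinates.

We use three operations.

**(T1) Scalar functions.** Let $f_1,\dots,f_J$ be continuous and piecewise linear. Suppose the numbers of pieces, the breakpoints, the slopes and the values at zero are all polylogarithmically bounded. If $J$ and $b^2J$ are at most $d\cdot\mathrm{polylog}\,d$, where $b>0$, then $(bu_j)_j\mapsto(bf_j(u_j))_j$ is a tame layer. Indeed, $bf_j(u)$ is a constant plus a combination of terms $\mathrm{ReLU}(\pm(bu-bw))$, and the bias vectors have norm at most $b\sqrt J\cdot\mathrm{polylog}\,d$.

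**(T2) Products of signs.** The product of polylogarithmically many signs is a piecewise linear function of their sum, of the kind allowed in (T1).

**(T3) Multiplication by a sign.** If $|u|\le U$ and $\xi=\pm1$, then

$$\xi u=\tfrac12\big(|u+U\xi|-|u-U\xi|\big).$$

For polylogarithmic $U$, one tame layer computes $d\cdot\mathrm{polylog}\,d$ such products in parallel.

## B Proofs for Section 3: Ising models

### B.1 Proof of Theorem 1

Take the net $\mathcal C$ of Lemma 4 with $\rho=\min\{1,d/n\}$. Set

$$u=C_0PL\log\big(B(2+n/d)\big)+\log(1/\eta),$$

with $C_0$ large enough that $u\ge d^2$ and $5|\mathcal C|e^{-u}\le\eta$. For $F\in\mathcal C$, put $\Delta=F-m_t$ and

$$X_F=\Big(\sum_i\|\Delta(z^{(i)})\|^2\Big)^{1/2},\qquad Y_F=\sum_i\big\langle\Delta(z^{(i)}),\,x^{(i)}-m_t(z^{(i)})\big\rangle.$$

Then $nd\,(\widehat R(F)-\widehat R(m_t))=X_F^2-2Y_F$.

The variable $X_F$ is a $(\Lambda+K\lambda/\sigma^2)$-Lipschitz function of $(z^{(i)})_i$. By Lemma 5 it is sub-Gaussian with variance proxy $\Gamma$. Also $\mathbb EX_F^2=nd\,\mathcal E_t(F)$, and $(\mathbb EX_F^2)^{1/2}-\mathbb EX_F\le\sqrt\Gamma$. So with probability at least $1-2e^{-u}$,

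$$\big|X_F-\sqrt{nd\,\mathcal E_t(F)}\big|\le3\sqrt{\Gamma u}.$$

By Assumption 1, the log moment generating function of $x$ given $z$ has Hessian at most $KI$. Conditionally on $(z^{(i)})_i$, the variable $Y_F$ is therefore centered and sub-Gaussian with variance proxy $KX_F^2$. So $|Y_F|\le X_F\sqrt{2Ku}$ with probability at least $1-2e^{-u}$.

On these two events, the AM–GM inequality gives

$$\big|\widehat R(F)-\widehat R(m_t)-\mathcal E_t(F)\big|\le\tfrac12\mathcal E_t(F)+\frac{C\Gamma u}{nd}.\tag{3}$$

Next, with probability at least $1-e^{-u}$, the average of $\|z^{(i)}\|/\sqrt d$ is at most $2+\sqrt{2u/(nd)}$. Passing from any $F$ to its neighbor in $\mathcal C$ then changes $\widehat R$ by at most $4\rho(3+\sqrt{2u/(nd)})$ and changes $\mathcal E_t$ by at most $8\rho$. Both changes are $O(u/(nd))$, since $\rho\le\min\{1,u/(nd)\}$.

By a union bound, (3) holds on the whole class, with a larger $C$, with probability at least $1-\eta$. Applying it to $\widehat F$ and to $F$ proves the theorem. ∎

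### B.2 Proof of Lemma 1

Adding a multiple of the identity to $A$ does not change $\mu$, so assume $0\preceq A\preceq\beta I$. Give $(x,\varphi)$ the density proportional to

$$\exp\{-\|\varphi\|^2/2+\langle A^{1/2}\varphi+h,x\rangle\}.$$

Then $x\sim\mu^h$. Given $\varphi$, the spins are independent with means $\tanh(A^{1/2}\varphi+h)$. The law of $\varphi$ is $(1-\beta)$-strongly log-concave. For a unit vector $v$, the law of total variance and the Poincaré inequality give

$$\mathrm{Var}\langle v,x\rangle\le1+\frac\beta{1-\beta}=\frac1{1-\beta}.$$

For a marginal, take $h$ and $v$ supported on the visible spins. ∎

### B.3 Proof of Theorem 2

We use a van Trees argument in which the test point counts as an extra observation. Constants may depend on $(\beta,t)$.

Set the diagonal of $A$ to zero. Choose $2\beta<b_1<b_2<1/2$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ below $b_1$ and $0$ above $b_2$. Let $\pi$ be the Gaussian density of $(A_{jl})_{j<l}$, reweighted by $\chi(\|A\|_{\rm op})^2$ and normalized. For large $d$ the Gaussian density is at least $\pi/2$, so it suffices to prove the bound under the prior $\pi$. On the support of $\pi$, Assumption 1 holds with $K=1/(1-2b_2)$.

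Let $(x,z)$ be a test pair. Let $S$ be the symmetric matrix with zero diagonal and

$$S_{jl}=\partial_{A_{jl}}\log\Big[\pi(A)\prod_{i\le n}\mu(x^{(i)})\;\mu_t(z)\Big].$$

Write $S=S^\pi+S^x+S^z$ according to the three factors. We bound each part.

- The Gaussian entries have variance $\beta^2/d$ and the cutoff is Lipschitz, so $\mathbb E\|S^\pi\|_F^2\le Cd^3$.
- Given $A$, each entry of $S^x$ is a sum of $n$ independent centered variables of variance at most one. So $\mathbb E\|S^x\|_F^2\le nd^2$.
- The entries $S^z_{jl}=\mathbb E[x_jx_l\mid z,A]-\mathbb E[x_jx_l\mid A]$ lie in $[-2,2]$. So $\mathbb E\|S^zz\|^2\le4d^3$.

Given $A$, the vector $z$ is independent of $S^\pi+S^x$, and $\mathbb E[zz^{\mathsf T}\mid A]\preceq KI$. Hence

$$\mathbb E\|Sz\|^2\le Cd^2(n+d).\tag{4}$$

Write $m=m_t(z)$ and $\Sigma=\mathrm{Cov}(x\mid z,A)$. For $j\ne l$,

$$\partial_{A_{jl}}m_j=\mathrm{Cov}(x_j,x_jx_l\mid z,A)=m_l\Sigma_{jj}-m_j\Sigma_{jl},$$

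and the last expression vanishes for $j=l$. Given the samples and $z$, the value $\widehat F(z)$ does not depend on $A$. Integration by parts in $A$ therefore gives

$$\mathbb E\langle\widehat F(z)-m,Sz\rangle=\mathbb E\big[\langle z,m\rangle\operatorname{tr}\Sigma-\langle m,\Sigma z\rangle\big].$$

The second term is at most $Kd$ in absolute mean. In the first term we may replace $\langle z,m\rangle$ by $\langle z,x\rangle=\lambda d+\sigma\langle g,x\rangle$, so its mean is at least $\lambda d\,\mathbb E\operatorname{tr}\Sigma-d^{3/2}$. Conditioning on all other spins gives

$$\mathbb E\operatorname{tr}\Sigma\ge\sum_j\mathbb E\operatorname{sech}^2\big((Ax)_j+\lambda z_j/\sigma^2\big)\ge cd,$$

because the arguments have bounded mean square on average over $j$.

Thus $\mathbb E\langle\widehat F(z)-m,Sz\rangle\ge cd^2$ for large $d$. Cauchy–Schwarz and (4) give $\mathbb E\|\widehat F(z)-m\|^2\ge cd^2/(n+d)$. ∎

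### B.4 Proof of Theorem 3

Take $r$ from Lemma 2 with $s=1$ and $\zeta=\varepsilon/5$, so that $n/2^r\to0$. Partition $[d]$ into blocks $I_1,\dots,I_r$ whose sizes differ by at most one, and set

$$A=\beta\sum_{u\le r}\mathbf 1_{I_u}\mathbf 1_{I_u}^{\mathsf T}/|I_u|.$$

This matrix has eigenvalues $0$ and $\beta$, and $\|A\|_F^2=\beta^2r=O(\log d)$.

**The good network.** Let $A_0$ be $A$ with its diagonal removed. Conditioning each spin on the others gives $m_t(z)=\mathbb E[\tanh(A_0x+\lambda z/\sigma^2)\mid z]$. Hence

$$\mathbb E\|m_t(z)-\tanh(Az/\lambda+\lambda z/\sigma^2)\|^2\le\mathbb E\|A_0x-Az/\lambda\|^2\le\lambda^{-2}\|A\|_F^2.$$

Let $f$ interpolate $\tanh$ linearly on a grid of mesh about $1/\log d$ in $[-\log d,\log d]$, and be constant outside. By (T1), $F(z)=f(Az/\lambda+\lambda z/\sigma^2)$ is a tame layer. It satisfies $\mathcal E_t(F)\to0$.

**The bad network.** Let $m_*>0$ solve $m_*=\tanh(\beta m_*)$, and let $\bar z_u$ be the average of $z$ over $I_u$. By the large deviation principle for the Curie–Weiss model [Ell85], all blocks satisfy $|\bar z_u|\ge\lambda m_*/2$ except with probability $e^{-cd/\log d}$.

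On that event, clipping $2\bar z_u/(\lambda m_*)$ to $[-1,1]$ returns $a_u(z)=\operatorname{sign}(\bar z_u)$. So one tame layer computes $\sqrt d\,a(z)$, by (T1). With probability tending to one, the event holds for all training inputs.

Define the table $y$ to be $+1$ on the addresses $a(z^{(i)})$ and $-1$ elsewhere. By Lemma 2 and (T3), five tame layers compute a network $\widehat F$ that equals $y(a(z))F(z)$ on the event above. It agrees with $F$ on the training inputs.

For a new $z$, the address $a(z)$ is uniform by symmetry, so $\widehat F(z)=-F(z)$ with probability $1-o(1)$. Thus $\mathcal E_t(\widehat F)=4\,\mathbb E\|m_t\|^2/d-o(1)$. Finally,

$$1-\mathbb E\|m_t\|^2/d\le\mathbb E\|x-\lambda z\|^2/d=1-\lambda^2,$$

which gives the stated bound. ∎

## C Proofs for Section 4: latent variable Ising models

### C.1 Proof of Lemma 2

**The code.** Let $q$ be the smallest power of two with $q\ge(\log_2d)^{1/\zeta}$. Let $\nu$ be the largest integer with $sq^\nu\le d$, and put $V=\mathbb F_q^\nu$. Then

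$$d/(sq)<|V|\le d/s,\qquad 2\le\nu\le\log_2d\le q^\zeta.$$

Consider the homogeneous polynomials of degree $q-1$ on $V$. Their monomials have all exponents below $q$, so they are linearly independent as functions on $V$. The dimension of this space is

$$k_0=\binom{q+\nu-2}{\nu-1}\ge(q/\nu)^{\nu-1}\ge(|V|/q)^{1-\zeta}\ge\frac{d^{1-\zeta}}{sq^2}.$$

Hence there are $k_0\le|V|$ distinct points of $V$ at which such a polynomial can take arbitrary prescribed values.

Put $r_1=\lfloor\log_2k_0\rfloor$, $r_2=\lfloor\log_2d\rfloor$ and $r=r_1+r_2$. For large $d$, $2^r$ lies in the stated range. Write an address as $a=(i,j)\in\{\pm1\}^{r_1}\times\{\pm1\}^{r_2}$, and assign to each $i$ its own point $v_i$ among those above.

Fix a nonzero $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$. For each $j$ and each $l\in[s]$, choose a homogeneous polynomial $p_{jl}$ of degree $q-1$ such that $f_{jl}=(-1)^{\psi\circ p_{jl}}$ satisfies $f_{jl}(v_i)=y_l(i,j)$ for all $i$.

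For $w,v\in V$, the polynomial $\alpha\mapsto p_{jl}(w+\alpha v)$ has degree at most $q-1$, and its coefficient of $\alpha^{q-1}$ is $p_{jl}(v)$. The sum $\sum_{\alpha\in\mathbb F_q}\alpha^e$ is $0$ for $0\le e<q-1$, and is $1$ for $e=q-1$. So $\sum_\alpha p_{jl}(w+\alpha v)=p_{jl}(v)$, and therefore

$$\prod_{\alpha\in\mathbb F_q}f_{jl}(w+\alpha v_i)=y_l(i,j)\qquad\text{for every }w\in V.\tag{5}$$

**Shifts and masks.** The network must shift a codeword by an amount that depends on its input. Identify $V$ additively with a power of $\mathbb F_2$. Let $\chi_v(\xi)=(-1)^{v\cdot\xi}$, and let $H$ be the orthogonal Walsh–Hadamard matrix. For every $f:V\to\mathbb R$,

$$f(\cdot+v)=H(\chi_v\odot Hf),\tag{6}$$

where $\odot$ is the entrywise product.

To apply (T3), we need $Hf$ to have small entries. Choose independent uniform masks $\rho_{jl}\in\{\pm1\}^V$, and set $\rho'_{jl}=\rho_{jl}\odot f_{jl}$. Form one matrix whose $j$th column is $(\rho_{jl})_{l\le s}$, and another whose $j$th column is $(\rho'_{jl})_{l\le s}$. Each has independent uniform sign entries and both dimensions at most $d$. So with probability tending to one, both have operator norm $O(\sqrt d)$.

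By Hoeffding's inequality and a union bound, with probability tending to one all entries of all $H\rho_{jl}$ and $H\rho'_{jl}$ are at most $3\sqrt{\log d}$ in absolute value. Fix masks with both properties.

**First layer.** We map $\sqrt d\,(i,j)$ to $\sqrt d\,(e_i,e_j)$, where $e_i$ and $e_j$ are coordinate vectors. Put $b=\sqrt{d/2^{r_1}}$. The linear map

$$\sqrt d\,i\mapsto\Big(b\sum_{u\in S}i_u\Big)_{S\subseteq[r_1]}$$

has norm at most $\sqrt{r_1}$. By (T2) we obtain $(b\prod_{u\in S}i_u)_S$. As $i$ varies, these vectors are orthogonal and have norm $\sqrt d$. An orthogonal matrix therefore sends them to the vectors $\sqrt d\,e_i$. We treat $j$ in the same way.

**Second layer.** By the choice of masks, a linear map of norm $O(1)$ sends $\sqrt d\,e_j$ to $(H\rho_{jl},H\rho'_{jl})_{l\le s}$.

For each $\alpha\ne0$, the characters $\chi_{\alpha v_i}$ are orthogonal as $i$ varies, and $s|V|\le d$. So a linear map of norm at most one sends $\sqrt d\,e_i$ to $s$ copies of $\chi_{\alpha v_i}$.

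Multiply entrywise using (T3), and apply $H$. The case $\alpha=0$ needs no multiplication. By (6), this tame layer outputs

$$\rho_{jl}(\cdot+\alpha v_i)\quad\text{and}\quad\rho'_{jl}(\cdot+\alpha v_i)\qquad\text{for all }l\in[s],\ \alpha\in\mathbb F_q.$$

**Third layer.** For each $(l,w)$, use (T2) to multiply the $2q$ signs at position $w$. The masks cancel, and by (5) the result is $y_l(i,j)$. Average over $w$ and multiply by $\sqrt{d/s}$. This last linear map has norm $\sqrt{d/(s|V|)}\le\sqrt q$. ∎

For Corollary 2, apply the last two layers to the unit vectors $(e_i,e_j,1)/\sqrt3$, carrying the constant coordinate along. Take $\zeta$ small and $d=h/\mathrm{polylog}\,h$, and rescale the output by $\sqrt3$.

### C.2 Proof of Lemma 3

Put $B=d^c$ and $M=Bd$, with $c$ to be chosen. Then $\Lambda\le B^{3L+2}$ for large $d$. Let $G$ be the network before the final projection.

Let $(x^*,z^*)$ be defined like $(x,z)$, but with fully independent uniform signs on $I$. Any function of at most $k$ of the pairs $(x_u,z_u)$ has the same mean under the two laws. The law of $x^*$ satisfies Assumption 1 with $K=1$.

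**Smoothing the activation.** Let $\kappa_0$ be the probability density proportional to $(\sin(v/4)/v)^4$. It has a finite first moment. Its Fourier transform is supported in $[-1,1]$, so $\kappa_0$ and all its derivatives are bounded by one. With $\omega=B^2\Lambda$, define

$$\phi(u)=\int\mathrm{ReLU}(u-v/\omega)\,\kappa_0(v)\,dv.$$

Then $\|\phi-\mathrm{ReLU}\|_\infty\le C/\omega$ and $|\phi'|\le1$. Since $\phi''(u)=\omega\kappa_0(\omega u)$, we also have $|\phi^{(j)}|\le\omega^j$ for all $j\ge1$.

Replacing ReLU by $\phi$ changes the output by at most $CL\Lambda\sqrt M/\omega=o(\sqrt d)$, uniformly in the input. From now on, $u^{(\ell)}$ and $h^{(\ell)}=W_2^{(\ell)}u^{(\ell-1)}$ refer to the smoothed network. Put $b_j^{(\ell)}=\mathbb Eh_j^{(\ell)}(z^*)$. By Lemma 5,

$$\|h_j^{(\ell)}(z^*)-b_j^{(\ell)}\|_{L^p}\le C_t\Lambda\sqrt p\qquad(p\ge2).\tag{7}$$

**A polynomial network.** Set

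$$R=\lceil B\omega^2\Lambda^2\rceil,\qquad p_L=2,\qquad k_\ell=Rp_\ell,\qquad p_{\ell-1}=k_\ell p_\ell.$$

All $p_\ell$ are even, and $p_0\le(2R)^{2^L}$. Since $R\le2B^{12L+13}$, we can choose $c=c(L,\zeta)$ so that $p_0+2\le d^\zeta$ for large $d$.

Replace $\phi$ at neuron $j$ of layer $\ell$ by its Taylor polynomial of degree $k_\ell-1$ around $b_j^{(\ell)}$. Denote the resulting vectors by $\bar u^{(\ell)}$ and $\bar h^{(\ell)}$. Then $\bar u^{(\ell)}$ is a polynomial in the input, of degree at most $k_1\cdots k_\ell=p_0/p_\ell$. Define

$$\eta_\ell=\max_{Z\in\{z,z^*\}}\big(\mathbb E\|\bar u^{(\ell)}(Z)-u^{(\ell)}(Z)\|^{p_\ell}\big)^{1/p_\ell},$$

so that $\eta_0=0$.

Suppose that $B\eta_{\ell-1}\le1$. The polynomial $(\bar h_j^{(\ell)}-b_j^{(\ell)})^{p_{\ell-1}}$ has degree at most $p_0\le k$, so it has the same mean under both laws. Together with (7), this gives

$$\|\bar h_j^{(\ell)}(Z)-b_j^{(\ell)}\|_{L^{p_{\ell-1}}}\le C_t\Lambda\sqrt{p_{\ell-1}}+1\qquad\text{for }Z\in\{z,z^*\}.$$

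The Taylor remainder at $\bar h_j^{(\ell)}$ is at most $(e\omega|\bar h_j^{(\ell)}-b_j^{(\ell)}|/k_\ell)^{k_\ell}$. We have $p_{\ell-1}=k_\ell p_\ell$ and $\sqrt{p_{\ell-1}}/k_\ell=R^{-1/2}$. So under either law the remainder has $L^{p_\ell}$ norm at most

$$(C_t'\,\omega\Lambda/\sqrt R)^{k_\ell}\le2^{-R}$$

for large $d$. Since $\phi$ is $1$-Lipschitz, it follows that

$$\eta_\ell\le(1+B^2)\eta_{\ell-1}+B\sqrt M\,2^{-R}.$$

As $R\ge d^c$, induction shows that every $\eta_\ell$ is smaller than any inverse power of $d$. Hence $Q=W_{\rm out}\bar u^{(L)}$ has degree at most $p_0/2$ and satisfies $\mathbb E\|Q-G\|^2=o(d)$ under both laws.

**Orthogonality.** Put $\xi_u=x_u-\tanh(\lambda z_u/\sigma^2)$ for $u\in I$, and $\xi_u=0$ otherwise. Then $\langle\xi,Q\rangle^2$ is a sum of terms that each involve at most $p_0+2\le k$ coordinates. Its mean can therefore be computed under the independent law.

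Under that law, given $z^*$, the $\xi_u$ are independent and centered with variance at most one. So

$$\mathbb E\langle\xi,Q\rangle^2\le\mathbb E\|Q(z^*)\|^2\le C\Lambda^2d=o(d^2),$$

where we used $\Lambda^2\le p_0\le d^\zeta$. Since $\|\xi\|\le2\sqrt d$, we get $\mathbb E|\langle\xi,G(z)\rangle|=o(d)$. The projection multiplies $G(z)$ by a scalar in $[0,1]$, so also $\mathbb E|\langle\xi,F(z)\rangle|=o(d)$.

Finally, $\mathbb E\xi_ux_u=\mathbb E\xi_u^2=\mathrm{mmse}_t$ for $u\in I$. Taking expectations in

$$\|x-F(z)\|^2\ge2\langle\xi,x-F(z)\rangle-\|\xi\|^2$$

proves the lemma. ∎

### C.3 Proof of Theorem 4

Put $\zeta=\varepsilon/5$, $s_0=\lceil d^\zeta\rceil$, $w=\lceil8/\zeta\rceil$ and $s=ws_0$. Take $r$ from Lemma 2. Then $2^r\ge d^{2-4\zeta}$ for large $d$, so $n/2^r\to0$.

Reserve $r$ disjoint address blocks in $[d]$, each of size $\lfloor d/\log^2d\rfloor$. Let $I$ be the set of remaining coordinates, so that $|I|=d-o(d)$.

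**The generator.** Split $[s]$ into $w$ groups of size $s_0$. For each $u\in I$ independently, let $S_u$ contain one independent uniform element of each group. Define

$$\mathsf G(\theta)_u=\prod_{l\in S_u}\theta_l,\qquad\theta\in\{\pm1\}^s.$$

Let $k=\lfloor\sqrt{s_0}/4\rfloor$, and consider $j$ outputs, where $1\le j\le k$. Their product is constant in $\theta$ only if, in every group, at least $j/2$ of the $j$ choices repeat an earlier choice. This has probability at most

$$\big[2^j(j/s_0)^{j/2}\big]^w\le s_0^{-jw/4}\le d^{-2j}.$$

By a union bound, with probability $1-o(1)$ every such product is a nonconstant character of $\theta$. In that case $\mathsf G(\theta)$ is $k$-wise independent and uniform when $\theta$ is uniform.

By Chernoff's bound, with probability $1-o(1)$ every $l$ belongs to at most $2d/s_0$ of the sets $S_u$. Fix sets with both properties. Their incidence matrix has row sums $w$ and column sums at most $2d/s_0$, so its norm is at most $w\sqrt{2d/s}$. By (T2), the map $\sqrt{d/s}\,\theta\mapsto\mathsf G(\theta)$ is a tame layer.

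**The distributions.** For a table $y$ and an address $a$, let $x^y(a)$ equal $a_u$ on the $u$th address block, and equal $\mathsf G(y(a))$ on $I$. Let $\nu_y$ be the law of $x^y(a)$ for uniform $a$.

We now realize $\nu_y$, up to negligible error, as a latent variable Ising model. Identify a sign $\xi$ with the bit $\bar\xi=(1-\xi)/2$, and write $a=(i,j)$ as in Appendix C.1. Introduce hidden bits $\alpha_i,\alpha'_j,\gamma_{il},\gamma'_{il}$, and impose

$$\sum_i\alpha_i=\sum_j\alpha'_j=1,\qquad\alpha_i+\sum_j\bar y_l(i,j)\,\alpha'_j=2\gamma_{il}+\gamma'_{il}\quad\text{for all }i,l.$$

The first two equations select an address $a$. The others determine $\gamma$ and $\gamma'$, and give $\sum_i\gamma_{il}=\bar y_l(a)$.

Each visible bit in an address block should equal a sum of some of the $\alpha_i$, or of some of the $\alpha'_j$. We impose these equations. For $u\in I$, we impose

$$\sum_{l\in S_u}\sum_i\gamma_{il}=\bar x_u+2n_u,$$

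where the integer $n_u$ is written with $\lceil\log_2w\rceil$ further hidden bits.

The number of hidden bits is $m=O(d)$, because $s2^{r_1}\le d$ and $2^{r_2}\le d$. The system has exactly one solution for each address $a$, and the visible part of that solution is $x^y(a)$.

Let $\mathcal H$ be the sum of the squared residuals of all the equations. It is a quadratic polynomial in the spins that vanishes on solutions and is at least one elsewhere. The Ising measure proportional to $e^{-2(d+m)\mathcal H}$ is uniform on the solutions, and gives all other configurations total mass at most $2^{d+m}e^{-2(d+m)}\le e^{-d}$. Let $\mu_y$ be its visible marginal. Then

$$\mathrm{TV}(\mu_y,\nu_y)\le e^{-d}.\tag{8}$$

**Proof of (a).** Let $x\sim\nu_y$, and let $\bar z_u$ be the average of $z$ over the $u$th address block. Clipping $2\bar z_u/\lambda$ to $[-1,1]$ returns $a_u$ for all $u$, except with probability $e^{-c_td/\log^2d}$. The map $z\mapsto\sqrt d\,(\bar z_u)_u$ has norm $O(\log d)$. So by (T1), one tame layer returns $\sqrt d\,a$ on this event.

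Three more layers return $\sqrt{d/s}\,y(a)$, by Lemma 2. A fifth layer applies $\mathsf G$ and fills in the address blocks. The resulting network outputs exactly $x$ on the event above. Together with (8), this shows that under $\mu_y$, for large $d$,

$$\frac1d\,\mathbb E\|m_t(z)-x\|^2\le\frac1d\,\mathbb E\|F(z)-x\|^2\le e^{-\sqrt d}.\tag{9}$$

Part (a) follows from (1).

**Proof of (b).** By (1) and (9), it suffices to bound $\mathbb E\|\widehat F(z)-x\|^2/d$ from below. By (8), we may draw the training and test samples from $\nu_y$, at a cost of at most $4(n+1)e^{-d}$.

Condition on the training addresses, the table entries at those addresses, the randomness of the algorithm, and the test address $a$. This fixes $\widehat F$. With probability at least $1-n/2^r=1-o(1)$, the address $a$ is new, and then $y(a)$ is still uniform.

In that case $x$ is deterministic outside $I$, and is $k$-wise independent and uniform on $I$, with $k\ge d^{\zeta/3}$. Take $c$ from Lemma 3 with exponent $\zeta/3$. The conditional risk is then at least $|I|\,\mathrm{mmse}_t/d-o(1)=\mathrm{mmse}_t-o(1)$. Averaging completes the proof. ∎

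### C.4 Proof of Proposition 5

Take the net $\mathcal C$ of Lemma 4 with $\rho=\delta/n$, and put $\Theta=\mathcal C^N$. Add noise to the samples to obtain independent draws $z^{(1)},\dots,z^{(n)}$ from $\mu_\delta$. Define distributions on $\Theta$ by

$$\Pi_j(\mathbf F)\propto\prod_{i\le j}q_{\mathbf F}(z^{(i)}),\qquad\Pi=\frac1{n+1}\sum_{j=0}^n\Pi_j.$$

By convexity and the chain rule for relative entropy,

$$\mathbb E\,\mathrm{KL}(\mu_\delta\|\widehat\mu)\le\frac1{n+1}\,\mathrm{KL}\Big(\mu_\delta^{\otimes(n+1)}\,\Big\|\,\frac1{|\Theta|}\sum_{\mathbf F\in\Theta}q_{\mathbf F}^{\otimes(n+1)}\Big)\le\min_{\mathbf F\in\Theta}\mathrm{KL}(\mu_\delta\|q_{\mathbf F})+\frac{\log|\Theta|}{n+1}.$$

Divide by $d$, and apply (2) and Lemma 4. Restricting to the net costs $O(\rho/\delta)=O(1/n)$, which the last term of the proposition absorbs. ∎
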